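\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\title{Almost sure postulates in belief revision: \\ convergence and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a postulate in the sense of Tur\'an and Yaggie, we consider the fraction of revision operators over $n$ variables that satisfy it.
The knowledge base is either complete or a fixed contingent formula.
Among operators defined by total preorders the fraction always converges, and its limit is a computable polynomial in $\ln 2$.
Among operators defined by partial orders it can oscillate between 0 and 1, and the set of postulates for which it tends to 1 is not recursively enumerable.
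The negative results hold for postulates without equality, and are proved by encoding Diophantine equations in a random partial order.
\end{abstract}

\section{Introduction}

In the tradition started by \cite{AGM}, classes of belief revision operators are specified by postulates.
Tur\'an and Yaggie \cite{TY14} made postulates into formal objects, and used Hanf locality to find a class that no finite set of them characterizes.
In \cite{TY15} they identified the corresponding fragment of monadic second-order logic.
Their definition allows us to bring another question of finite model theory to belief revision.
\emph{Which postulates hold for almost all operators?}
We study it for the two classes in the following theorem of Katsuno and Mendelzon.

\begin{theorem} \cite{KM} \label{th:km}
Each of the following classes is characterized by finitely many postulates:

\emph{a)} the operators obtained by minimization from faithful total preorders,

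\emph{b)} the operators obtained by minimization from faithful partial orders (equivalently, partial preorders).
\end{theorem}

\begin{problem} \label{pr:main}
Choose an operator over $n$ variables uniformly from one of these classes.
Does the probability of every postulate converge as $n \to \infty$?
Can the postulates with limit 1 be effectively axiomatized?
\end{problem}

We answer both questions when the knowledge base is complete or is a fixed contingent formula.
For total preorders both answers are positive (Theorem~\ref{th:tot}).
For partial orders both are negative (Theorem~\ref{th:main}), and this is our main result.
We know of no earlier work on asymptotic probabilities of postulates.

Known results on random partial orders point in the other direction.
Compton \cite{C} proved a first-order zero-one law for them, with a decidable almost sure theory, using the structure theorem of Kleitman and Rothschild \cite{KR}.
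The closest result to our setting is due to Verbrugge \cite{V}.
It concerns modal frame validity, which, like a postulate, quantifies universally over sets.
She obtains a zero-one law on finite strict partial orders and axiomatizes the almost sure validities.

Negative results are known for unrestricted random relations.
Kaufmann and Shelah \cite{KS} interpreted arithmetic in them using full monadic second-order logic.
Le Bars \cite{LB} disproved the zero-one law for frame validity on arbitrary frames (see \cite{Go} for the axiomatization problem there),
and non-convergence for two-variable existential monadic sentences on graphs is proved in \cite{PZ,AZ}.
From \cite{LB,PZ} we take the idea of obtaining oscillation by playing an edge-free pattern, which must be small, against a dominating set, which must be large.

A postulate does not mention the order, so it cannot interpret arithmetic in the usual way.
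Instead we let the counting do the arithmetic.
We describe a pattern for which the logarithm of the expected number of occurrences is, at best and up to a small error, a prescribed quadratic polynomial in the sizes of some given sets.
An occurrence then certifies a quadratic inequality, and several such inequalities together force an exact Diophantine equation.
The precise arithmetical complexity of the almost sure postulates is left open.

\section{Preliminaries}

Formulas over $n$ propositional variables are identified with their sets of models, and $|A|$ is the cardinality of $A$.
Logarithms written $\log$ are binary, and \emph{w.h.p.} means with probability tending to 1.

A preorder on the truth assignments is \emph{faithful} for a satisfiable knowledge base $K$ if the models of $K$ are its minimal elements and lie strictly below all other assignments.
It defines the operator for which $K * \varphi$ is the set of minimal elements of $\varphi$.
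The operator depends only on the strict part of the preorder, and the strict part is recovered by revising with two-element sets.
So the operators of Theorem~\ref{th:km}\emph{a)} correspond bijectively to the ordered partitions of the non-models of $K$,
and those of Theorem~\ref{th:km}\emph{b)} to the partial orders on the non-models.

\begin{definition} (Postulate, \cite{TY14})
A \emph{postulate} is a first-order sentence whose predicates are the unary symbols $K$, $\varphi_1, \ldots, \varphi_\ell$ and $K * \mu_1, \ldots, K * \mu_m$,
each $\mu_i$ being a Boolean combination of the $\varphi_j$.
An operator satisfies it if it is true over the truth assignments for every choice of $\varphi_1, \ldots, \varphi_\ell$.
\end{definition}

Equality is allowed in our positive result and is not used in the negative one.

Throughout the paper $K = K_n$ is a sequence of knowledge bases of one of two kinds.
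Either every $K_n$ has exactly one model, or $K_n$ is a fixed satisfiable, non-tautological formula, read over $n$ variables.
In both cases the number of non-models is
\[ M = \gamma 2^n + O(1) \]
for a constant $0 < \gamma \le 1$.

\begin{definition} (Probability of a postulate)
The fraction of total preorder operators for $K_n$ that satisfy $P$ is denoted by $p_n^{\rm tot}(P)$.
The corresponding fraction of partial order operators is denoted by $p_n^{\rm par}(P)$.
\end{definition}

\section{Total preorders}

\begin{theorem} \label{th:tot}
For either kind of sequence $K_n$, one can compute from a postulate $P$ a rational polynomial $F_P$ such that $p_n^{\rm tot}(P) \to F_P(\ln 2)$.
It is decidable whether the limit is 1.
\end{theorem}

\emph{Proof}
Let $P$ have quantifier rank $q \ge 1$, and put $b = q 2^\ell$ and $d = m + b + 1$.
Write $B_0 = K, B_1, B_2, \ldots$ for the levels of a total preorder.
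Its \emph{profile} is the sequence $\min(|B_i|, b)$, $0 \le i \le d$.
It is \emph{rich} if at least $m+1$ levels after $B_d$ have size at least $b$.
We claim that two rich preorders with the same profile, possibly of different sizes, agree on $P$.

Suppose that $\varphi_1, \ldots, \varphi_\ell$ violate $P$ in the first preorder.
The \emph{color} of an element is the list of values of the $\varphi_j$, and its \emph{type} is the list of values of all predicates of $P$.
The truth of a monadic sentence of rank $q$ depends only on the numbers of elements of each type, truncated at $q$.

A level is \emph{active} if it is $B_0$ or meets some $K * \mu_i$.
At least $b+1$ of $B_1, \ldots, B_d$ are inactive, so some color $c$ occurs in at least $q$ of these inactive levels.
Let $B_e$ be the first of them. Every $\mu_i$ satisfied by color $c$ meets a level before $B_e$.

Color the second preorder as follows.
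For $i < e$, give its $i$th level the same truncated color counts as $B_i$; this is possible as the profiles agree.
Copy the active levels after $B_e$, in order and with color counts truncated at $q$, into distinct levels of size at least $b$ beyond the $d$th.
Copy the union of the inactive levels from $B_e$ on, again truncated, into one later such level.
Give all remaining elements color $c$.
The first level meeting $\mu_i$ is now the one corresponding to the first such level of the original.
So copied elements keep their types, and the remaining elements get a type that already occurs at least $q$ times on both sides.
Thus $P$ is violated in the second preorder, proving the claim.

The number of ordered partitions of $M$ points is asymptotic to $M!/(2 (\ln 2)^{M+1})$ (see \cite{FS}).
Hence, for fixed $j_1, \ldots, j_r \ge 1$,
\[ \Pr(|B_1| = j_1, \ldots, |B_r| = j_r) \to \prod_{i=1}^r \frac{(\ln 2)^{j_i}}{j_i!}. \]
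As $\sum_{j \ge 1} (\ln 2)^j/j! = 1$, the level sizes are independent and identically distributed in the limit.
So the preorder is rich w.h.p.
The first entry of the profile is eventually constant, and every choice of the other entries has a positive limiting probability, which is a rational polynomial in $\ln 2$.
It remains to test $P$ on one rich preorder of each profile. The limit is 1 iff all tests succeed. $\Box$

\begin{example}
The postulate ``if $\psi \equiv \neg K$ then $K * \psi \vdash \varphi$ or $K * \psi \vdash \neg \varphi$'' says that $|B_1| = 1$. Its limiting probability is $\ln 2$.
\end{example}

\section{Postulates without a limit}

A \emph{system} $\Sigma$ is a finite set of equations
\begin{equation} \label{eq:sys}
\Big( \sum_{i \in I} x_i \Big) x_j = x_l \qquad (I \ne \emptyset)
\end{equation}
in unknowns $x_0, \ldots, x_r$, which includes $x_i x_0 = x_i$ and $x_0 x_i = x_i$ for every $i$.
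A \emph{solution} is a solution in positive integers with $x_0 = 1$.
Any polynomial equation over the positive integers can be turned into a system by moving negative terms across and naming subterms.
So, by the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}, the unsolvable systems are not recursively enumerable.

\begin{theorem} \label{th:main}
From a system $\Sigma$ one can compute a postulate $P_\Sigma$ without equality such that, for either kind of sequence $K_n$,

\emph{a)} if $\Sigma$ has no solution then $p_n^{\rm par}(P_\Sigma) \to 1$,

\emph{b)} if $\Sigma$ has a solution then $\liminf p_n^{\rm par}(P_\Sigma) = 0$ and $\limsup p_n^{\rm par}(P_\Sigma) = 1$.
\end{theorem}

\begin{corollary}
Neither the set of postulates $P$ with $p_n^{\rm par}(P) \to 1$, nor the set of those for which $p_n^{\rm par}(P)$ converges, is recursively enumerable.
In particular, no effective proof system derives exactly the postulates satisfied by almost all partial order operators for $K_n$.
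\end{corollary}

The corollary is immediate. The theorem is proved in the remaining three sections.

\section{Translation lemma}

A \emph{layered order} is given by a partition $L_1, L_2, L_3$ of the non-models and by bipartite graphs between $L_1$ and $L_2$ and between $L_2$ and $L_3$.
We put $x < y$ if $xy$ is an edge with $x$ in the lower layer, or if $x \in L_1$ and $y \in L_3$.
It is \emph{proper} if every vertex of $L_2 \cup L_3$ has a neighbor in the layer beneath it.
For subsets of adjacent layers, $A \perp B$ means that no edge joins $A$ and $B$.
A set $A \subseteq L_i$ \emph{misses} a vertex of $L_{i+1}$ if it contains no neighbor of it, and \emph{covers} $B \subseteq L_{i+1}$ if it misses no vertex of $B$.

\begin{definition} (Block) \label{def:block}
A \emph{specification} consists of \emph{helpers} $H_1, H_2 \subseteq L_1$, $H_3, H_4 \subseteq L_2$ and \emph{guards} $G_1, G_2 \subseteq L_2$, $G_3, G_4 \subseteq L_1$.
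Let $R$ contain these eight sets.
A \emph{block outside $R$} for the specification consists of disjoint nonempty sets $C_1, C_2 \subseteq L_1 \setminus R$ and $C_3, C_4 \subseteq L_2 \setminus R$ such that
\begin{enumerate}
\item[(B1)] $C_1 \cup C_2 \perp C_3 \cup C_4$, and $C_c \perp G_c$ for each $c$,
\item[(B2)] $C_c \cup H_c$ covers $L_2 \setminus (R \cup C_3 \cup C_4)$ for $c = 1,2$, and covers $L_3$ for $c = 3,4$.
\end{enumerate}
With $h_c = |H_c|$ and $g_c = |G_c|$, the \emph{value} of the specification at $t$ is
\[ Q_t = \sum_{c=1}^4 (t - g_c)(t - h_c) - (2t - h_1 - h_2)(2t - h_3 - h_4). \]
\end{definition}

We use the following specifications. Here $U, A \subseteq L_1$ and $V, W_0, B, W \subseteq L_2$.
A lower case letter denotes the size of the corresponding set, and a dash denotes the empty set.
In the last row $B$ and $W$ are disjoint.
\[
\begin{array}{l|cccc|cccc|l}
 & H_1 & H_2 & H_3 & H_4 & G_1 & G_2 & G_3 & G_4 & Q_t \\ \hline
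{\rm Anchor} & - & - & - & - & V & - & U & - & -t(u+v) \\
{\rm Lin}_1 & U & - & W_0 & - & - & V & - & - & t(u-v+w_0) - u w_0 \\
{\rm Lin}_2 & - & - & V & W_0 & - & - & - & U & t(v-u+w_0) + u w_0 \\
{\rm Le}(A,B,W) & A & - & B & W & - & B & - & A & tw - ab \\
{\rm Ge}(A,B,W) & A & - & B & - & B \cup W & - & A & - & ab - (t-a)w
\end{array}
\]

\begin{definition} (Configuration) \label{def:conf}
A \emph{$\Sigma$-configuration} consists of the following.
\begin{enumerate}
\item Sets $U \subseteq L_1$ and $V \subseteq L_2$, disjoint sets $U_0, \ldots, U_r \subseteq U$,
disjoint sets $V_0, \ldots, V_r, W_0, \ldots, W_r \subseteq V$ with every $W_i$ nonempty, and a set $W_* \subseteq V$.
\item An Anchor block $(S_1, \ldots, S_4)$ outside $U \cup V$. We write $S$ for its union and $R = U \cup V \cup S$.
\item Four \emph{auxiliary} blocks outside $R$, for ${\rm Lin}_1$, ${\rm Lin}_2$, ${\rm Le}(U,V,W_*)$ and ${\rm Le}(U,W_*,W_0)$.
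\item For each equation (\ref{eq:sys}), blocks outside $R$ for ${\rm Le}(A,V_j,W_l)$ and ${\rm Ge}(A,V_j,W_l)$, where $A = \bigcup_{i \in I} U_i$.
\item Sets $Z_3, Z_4 \subseteq L_1 \setminus R$ with $Z_c \perp S_c \cup W_0$, whose union $Z$ covers $L_2 \setminus R$.
\end{enumerate}
Different blocks in items 3 and 4 may overlap.
\end{definition}

The intended solution is $x_i = w_i$. In a random order, item 2 leaves few choices for $U$ and $V$, and item 3 keeps them small.
Item 4 enforces the equations, and item 5 enforces $w_0 = 1$.

\begin{lemma} \label{lem:tr}
From $\Sigma$ one can compute a postulate $P_\Sigma$ without equality such that the operator of a proper layered order violates $P_\Sigma$ iff the order contains a $\Sigma$-configuration.
\end{lemma}

\emph{Proof}
Take a formula symbol for each set in the configuration, and three further symbols $L_0, L_1, L_2$ subject to
\[ L_0 \equiv K, \qquad L_1 \equiv K * \neg L_0, \qquad L_2 \equiv K * \neg (L_0 \vee L_1). \]
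In a proper layered order these conditions define the first two layers, and $L_3$ is $\neg(L_0 \vee L_1 \vee L_2)$.
For $A \subseteq L_i$ and $B \subseteq L_{i+1}$ we have
\[ A \perp B \ \textrm{ iff } \ K * (A \vee B) \equiv A \vee B, \qquad A \textrm{ covers } B \ \textrm{ iff } \ K * (A \vee B) \equiv A. \]
Equivalence, inclusion, disjointness and nonemptiness of unary predicates are expressible without equality.
Let $P_\Sigma$ be the negation of the conjunction of all the conditions. $\Box$

\section{Counting blocks}

Kleitman and Rothschild \cite{KR} proved that all but a vanishing fraction of the partial orders on $M$ labeled points are proper layered orders.
Suppose that a partition together with two bipartite graphs is chosen uniformly.
There are $\binom{M}{b} 2^{M-b} 2^{b(M-b)}$ choices with $|L_2| = b$, and given $L_2$ the size of $L_1$ is binomial.
So w.h.p. the layers have sizes $M/4, M/2, M/4$, up to a relative error $O(M^{-1/3})$.
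The result is then proper w.h.p., and a proper layered order determines its partition and its graphs.

It therefore suffices to work in the following model.
\emph{The layers are fixed, with sizes as above, and each possible edge is present independently with probability $1/2$.}
All estimates are uniform in the layer sizes. Put
\[ \kappa = \lfloor n - 3 \log n \rfloor, \qquad \beta = n^{0.7}. \]

\begin{lemma} \label{lem:basic}
For every fixed $p$ the following hold w.h.p.

\emph{a)} Whenever $p$ sets with union $T$ satisfy some relations of the form $A \perp B$, the number of pairs that these relations declare non-adjacent is at most $n|T| + O(n)$.

\emph{b)} Every subset of $L_2$ covering $L_3$ has at least $\kappa$ elements.
So does every $D \subseteq L_1$ covering the common neighbors of two, possibly equal, vertices of $L_1 \setminus D$.
\end{lemma}

\emph{Proof}
For \emph{a)}, there are $2^{O(n)}$ choices for the relations and the sizes of the cells of the Venn diagram, and at most $2^{n|T|}$ ways to fill the cells.
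Each declared pair is non-adjacent with probability $1/2$, so a union bound applies.
For \emph{b)}, there are $2^{O(n^2)}$ possible counterexamples, each with probability at most $(1 - 2^{-\kappa-2})^{\Omega(2^n)} = e^{-\Omega(n^3)}$. $\Box$

\begin{lemma} \label{lem:poi}
Let $D_1, \ldots, D_p$, $p \le 4$, be subsets of one layer with $|D_i| \ge \kappa$ and $|D_i \setminus D_j| \ge 10 \log n$ for $i \ne j$.
Let $T$ consist of all but $O(n)$ vertices of the next layer $L$, and put $\lambda_i = |L| 2^{-|D_i|}$.
Let $\tau_i \ge 0$ be integers with $\tau_i = O(\sqrt n)$ and $\tau_i = o(\lambda_i)$.
Then the probability that each $D_i$ misses exactly $\tau_i$ vertices of $T$ is
\[ (1+o(1)) \prod_i e^{-\lambda_i} \lambda_i^{\tau_i}/\tau_i!, \]
and the same holds with ``at most'' in place of ``exactly''.
\end{lemma}

\emph{Proof}
Let $q_I$ be the probability that a given vertex is missed by precisely the $D_i$ with $i \in I$.
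It is missed by both $D_i$ and $D_j$ with probability at most $n^{-10} 2^{-|D_i|}$.
As $\lambda_i = O(n^3)$, we get $|T| q_{\{i\}} = \lambda_i (1 + O(n^{-10}))$, and $|T| q_I = O(n^{-7})$ for $|I| \ge 2$.
So, for numbers $m_I$ ($I \ne \emptyset$) with sum $O(\sqrt n)$, the multinomial probability of having exactly $m_I$ vertices of each kind $I$ is
\[ (1+o(1)) \, e^{-\sum \lambda_i} \prod_{I \ne \emptyset} (|T| q_I)^{m_I}/m_I! . \]
The term with $m_{\{i\}} = \tau_i$ and all other $m_I$ zero gives the lower bound for both events.
For the upper bound, sum over $m_{\{i\}} \le \tau_i$ and over the other $m_I$.
The factors with $|I| \ge 2$ sum to at most $\exp(O(n^{-7}))$, and $\sum_{m \le \tau_i} \lambda_i^m/m!$ is asymptotic to its last term. $\Box$

\medskip

For each $n$ choose an integer $k$ such that
\[ \lambda = \gamma 2^{n-2-k} \in [n/2, 2n]. \]
Thus $k = n - O(\log n)$, and up to an exponentially small relative error the layers have sizes $2^k \lambda$, $2^{k+1} \lambda$ and $2^k \lambda$.
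Put $t_1 = t_2 = k+1$ and $t_3 = t_4 = k$. Define
\[ Q^* = Q_k + h_3 + h_4 - g_1 - g_2, \qquad f(\rho) = (\ln \rho + 1 - \rho) \log e . \]
Note that $f \le 0$, with equality only at $\rho = 1$.

\begin{lemma} \label{lem:first}
Fix $R$ with $|R| = O(n)$ and a specification in $R$ with all $h_c, g_c \le \beta$.
Let $s_c = t_c - h_c + \delta_c$, where $s_c + h_c \ge \kappa$ and $\delta = \sum |\delta_c| = O(\beta)$, and put $\rho_c = \lambda 2^{-\delta_c}/s_c$.
The expected number $E$ of blocks outside $R$ with $|C_c| = s_c$ satisfies
\begin{align}
\log E &= Q^* + \sum_c s_c f(\rho_c) + O(\log n + \beta \delta), \label{eq:exact} \\
\log E &\le Q_n + \frac12 \sum_c s_c f(\rho_c) + O(\beta \log n). \label{eq:upper}
\end{align}
\end{lemma}

\emph{Proof}
Let $t'_c = 2k + 1 - t_c$. By Stirling's formula, the logarithm of the number of choices for $C_c$ is $s_c t'_c + s_c \log (e\lambda/s_c) + O(\log n)$.
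Conditions (B1) and (B2) concern disjoint sets of pairs. By Lemma~\ref{lem:poi}, (B2) has probability $(1+o(1)) \exp(-\sum \lambda 2^{-\delta_c})$. Hence
\begin{align*}
\log E = {} & \Big[ \sum_c s_c (t'_c - g_c) - (s_1+s_2)(s_3+s_4) \Big] \\
 & + \sum_c \big( s_c \log (e\lambda/s_c) - \lambda 2^{-\delta_c} \log e \big) + O(\log n).
\end{align*}
The polynomial in brackets equals $Q^*$ at $\delta = 0$, and in the range considered its partial derivatives are $-k + O(\beta)$.
As $s_c = k + O(\beta)$, it equals $Q^* - \sum s_c \delta_c + O(\beta\delta)$.
Now (\ref{eq:exact}) follows from
\[ s_c \log (e\lambda/s_c) - s_c \delta_c - \lambda 2^{-\delta_c} \log e = s_c f(\rho_c). \]

Since $1/3 \le \lambda/s_c \le 3$, we have $f(\rho_c) \le -|\delta_c|/2$ once $|\delta_c|$ exceeds an absolute constant.
So $\frac12 s_c f(\rho_c) + O(\beta |\delta_c|) \le O(\beta)$ in all cases.
Together with $Q^* = Q_n + O(\beta \log n)$ this gives (\ref{eq:upper}). $\Box$

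\medskip

We will find blocks for values of $n$ where the $\rho_c$ can be very close to 1.
For a large integer $\nu$ put
\[ m = \lfloor \sqrt{\gamma 2^\nu} \rfloor, \qquad k = m(m - \nu), \qquad n = k + \nu + 2. \]
We call these $n$ \emph{special}, and use this $k$ for them. Then $\lambda = \gamma 2^\nu$, $m \sim \sqrt n$, $\nu \sim \log n$ and
\begin{equation} \label{eq:special}
\lambda = k + m\nu + O(m).
\end{equation}

\begin{lemma} \label{lem:second}
Let $n$ be special. Fix $R$ with $|R| = O(n)$, a specification in $R$ with all $h_c, g_c = O(\sqrt n)$, and an integer $0 \le \tau = O(\sqrt n)$.
Let $N$ count the quadruples with $|C_c| = t_c - h_c$ that satisfy Definition~\ref{def:block},
except that $C_1 \cup H_1$ misses exactly $\tau$ vertices of $L_2 \setminus (R \cup C_3 \cup C_4)$. If
\[ Q^* + \log (\lambda^\tau/\tau!) \ge 2 \log^3 n, \]
then w.h.p. $N \ge \frac12 {\rm E} N > 0$.
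\end{lemma}

\emph{Proof}
By Lemma~\ref{lem:poi}, the four covering conditions are asymptotically independent, with probabilities asymptotic to
$\pi_1 = e^{-\lambda} \lambda^\tau/\tau!$ and $\pi_2 = \pi_3 = \pi_4 = e^{-\lambda}$.
Each $\pi_c$ is $e^{-n + o(n)}$.
By (\ref{eq:special}) we have $\rho_c = 1 + O(\log n/\sqrt n)$, so $s_c f(\rho_c) = -O(\log^2 n)$.
Thus (\ref{eq:exact}), with the extra factor $\lambda^\tau/\tau!$, gives $\log {\rm E} N \ge \log^3 n$.

Fix a quadruple $\omega$ of the prescribed sizes, and also write $\omega$ for the event that it is counted.
By symmetry and Chebyshev's inequality it suffices to show that
\[ \sum_{\omega'} \Pr(\omega' \mid \omega) \le (1+o(1)) \, {\rm E} N. \]
Write $X = C_1 \cup C_2$, $Y = C_3 \cup C_4$ and $D_c = C_c \cup H_c$, with primes for $\omega'$. Put
\[ \sigma = |X \cap X'| + |Y \cap Y'|, \qquad z = |X| + |Y| - \sigma \le 4n - \sigma. \]
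In bounding $\Pr(\omega \wedge \omega')$ we impose the covering conditions only on $L_3$ and on $L_2 \setminus (R \cup Y \cup Y')$, with ``at most $\tau$'' for ``exactly $\tau$''.
They are then independent of both conditions (B1).
At most $\sigma^2/4 + O(\sigma \sqrt n)$ pairs are declared non-adjacent by both quadruples.
The fraction of quadruples $\omega'$ with a given $\sigma$ is at most $2^{-\sigma(n - O(\log n))}$.

\emph{Case 1: $\sigma \le n/2$.}
Lemma~\ref{lem:poi} applies to $D_1, D_2, D'_1, D'_2$ and to $D_3, D_4, D'_3, D'_4$. These $\omega'$ contribute at most
\[ (1+o(1)) \, {\rm E} N \sum_{0 \le \sigma \le n/2} 2^{\sigma (\sigma/4 - n + O(\sqrt n))} = (1+o(1)) \, {\rm E} N. \]

\emph{Case 2: $\sigma > n/2$ and $z \ge n^{2/3}$.}
Ignoring the covering conditions loses a factor $2^{O(n)}$.
As $\sigma(\sigma/4 - n) \le -\sigma z/4 \le -n^{5/3}/8$, the contribution is at most ${\rm E} N \cdot 2^{-n^{5/3}/8 + O(n^{3/2})} = o({\rm E} N)$.

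\emph{Case 3: $z < n^{2/3}$.}
Here we count directly. There are at most $(4n 2^n)^z$ choices for $(X', Y')$.
Each of the $z$ new vertices must be non-adjacent to $2n - o(n)$ shared vertices, and (B1) for $\omega$ involves none of these pairs.
Together these two factors are at most $2^{-z(n - o(n))}$.

It remains to sum over the partitions of $X'$ and $Y'$.
Call a partition of $X'$ \emph{far} if $|D'_c \setminus D_d| \ge 10 \log n$ for all $c, d \in \{1,2\}$.
The four sets have equal size, so Lemma~\ref{lem:poi} applies to a far partition, and its covering conditions give a further factor $(1+o(1)) \pi_1 \pi_2$.
All far partitions together therefore have weight at most $2^{2n} e^{-2n + o(n)} = o(1)$.
In any other partition, some $D'_c$ arises from some $D_d$ by $O(\log n)$ changes inside $X \cup X' \cup R$, and $D'_c$ determines the partition.
So there are $2^{O(\log^2 n)}$ such partitions, and we drop their covering conditions.
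The same argument applies to $Y'$.
The total contribution is at most $\sum_z 2^{-z(n - o(n))} 2^{O(\log^2 n)} = o({\rm E} N)$. $\Box$

\section{Proof of Theorem~\ref{th:main}}

From now on $\Sigma$ is fixed, and implied constants may depend on it.

\begin{lemma} \label{lem:sound}
W.h.p. the following holds. If there is a $\Sigma$-configuration, then $(w_0, \ldots, w_r)$ is a solution of $\Sigma$,
and $\gamma 2^i/n \in [0.8, 1.2]$ for some integer $i$.
\end{lemma}

\emph{Proof}
We assume the conclusions of Lemma~\ref{lem:basic} for a sufficiently large $p$.

\emph{Step 1: the set $Z$ and all sets $C_c \cup H_c$, including the $S_c$, have at least $\kappa$ elements.}
We use Lemma~\ref{lem:basic}\emph{b)}, which applies directly for $c = 3,4$.
The sets $S_2$ and $Z$ cover all neighbors of a vertex of $S_1$, since $S_1 \perp V \cup S_3 \cup S_4$.
The set $C_2$ of the ${\rm Lin}_1$ block satisfies $C_2 \perp V$, so $S_1$ covers the common neighbors of a vertex of this set and a vertex of $S_2$.
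In any other block, for $c = 1,2$, the set $C_c \cup H_c$ covers the common neighbors of a vertex of $C_{3-c}$ and a vertex of $S_1$.

\emph{Step 2: $u, v \le \beta$.}
Write $\bar a = \min(a, \kappa)$. Given an auxiliary block, let $T$ consist of $\kappa$ vertices of each $S_c$, $\bar g_c$ vertices of each $G_c$, and $\kappa - \bar h_c$ vertices of each $C_c$.
Within $T$ the anchor declares $4\kappa^2$ pairs non-adjacent, and $\kappa$ more for every vertex of $T \cap (U \cup V)$. The auxiliary block declares at least
\[ (2\kappa - \bar h_1 - \bar h_2)(2\kappa - \bar h_3 - \bar h_4) + \sum_c \bar g_c (\kappa - \bar h_c) \]
further pairs non-adjacent.
These numbers add up to $\kappa |T| - \bar Q$, where $\bar Q$ is $Q_\kappa$ evaluated at the truncated sizes.
As $|T| = O(n)$, Lemma~\ref{lem:basic}\emph{a)} gives $\bar Q \ge -O(n \log n)$.

Similarly, let $T$ consist of $\kappa$ vertices of each $S_c$, $\kappa$ vertices of $Z$ and $\bar w_0$ vertices of $W_0$.
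At least $\kappa |T| + \kappa \bar w_0$ pairs in $T$ are declared non-adjacent, so $w_0 = O(\log n)$.
The inequalities for the four auxiliary blocks now give
\[ |\bar u - \bar v| = O(\log n), \qquad \bar u \bar v \le \kappa \bar w_* + O(n \log n), \qquad \bar u \bar w_* = O(n \log n). \]
Multiplying the second by $\bar u$ gives $\bar u^2 \bar v = O(n^2 \log n)$.
Hence $\bar u, \bar v \le \beta < \kappa$, and so $u, v \le \beta$.

\emph{Step 3: in every block the sizes $s_c = |C_c|$ are $n + O(\beta)$.}
By Steps 1 and 2 we have $s_c \ge \kappa - \beta$.
Lemma~\ref{lem:basic}\emph{a)} gives $(s_1 + s_2 - n)(s_3 + s_4 - n) \le n^2 + O(n)$, and the upper bounds follow.

\emph{Step 4: the blocks in items 3 and 4 have $Q_n \ge -O(\beta \log n)$.}
It suffices to consider sets whose sizes obey Steps 1--3.
There are polynomially many such choices of sizes, and Lemma~\ref{lem:first} applies to them.
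Call the data in items 1 and 2 of Definition~\ref{def:conf} a \emph{base}.
For given sizes, the sets in item 1 can be chosen in at most $2^{n(u+v) + O(\beta)}$ ways, while the anchor has $Q_n = -n(u+v)$.
By (\ref{eq:upper}) the expected number of bases with these sizes is at most
\begin{equation} \label{eq:base}
2^{\frac12 \sum s_c f(\rho_c) + O(\beta \log n)} \le 2^{O(\beta \log n)},
\end{equation}
where $s_c$ and $\rho_c$ refer to the anchor.
In particular, w.h.p. every base has $\rho_3, \rho_4 \in [0.9, 1.1]$.
As $\rho_3 = \gamma 2^{n-2-s_3}/s_3$ and $s_3 \sim n$, this proves the second assertion of the lemma.

The anchor conditions involve only pairs meeting $S$, and the conditions for a block outside $R$ involve no such pair.
So, by (\ref{eq:base}) and (\ref{eq:upper}), the expected number of bases together with one further block of value $Q_n$ is at most $2^{Q_n + O(\beta \log n)}$.
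By Markov's inequality the claim of this step holds w.h.p.

\emph{Step 5: $w_0 = 1$.}
Consider a base with $w_0 \ge 2$ and $\rho_3, \rho_4 \le 1.1$. Its conditions do not involve edges at $L_1 \setminus R$.
So the number of vertices $x \in L_1 \setminus R$ with $\{x\} \perp S_3 \cup W_0$ or $\{x\} \perp S_4 \cup W_0$ is binomial, with mean at most
\[ \tfrac14 |L_1| (2^{-s_3} + 2^{-s_4}) = (\tfrac14 + o(1)) (\rho_3 s_3 + \rho_4 s_4) \le 0.6 n. \]
By Chernoff's bound it reaches $\kappa$ with probability $2^{-\Omega(n)}$.
By (\ref{eq:base}), w.h.p. this happens for no such base. As $|Z| \ge \kappa$ and $W_0 \ne \emptyset$, we get $w_0 = 1$.

\emph{Step 6: the equations hold.}
Write $x \approx y$ for $x = y(1 + O(n^{-0.3} \log n))$.
Apply Step 4 to the two blocks of equation (\ref{eq:sys}). As $w_l \ge 1$ and $u \le \beta$, we get
\[ \Big( \sum_{i \in I} u_i \Big) v_j \approx n w_l. \]
In particular $u_i v_0 \approx n w_i$, $u_0 v_j \approx n w_j$ and $u_0 v_0 \approx n$. Hence for all $i$ and $j$
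\[ u_i v_j = \frac{(u_i v_0)(u_0 v_j)}{u_0 v_0} \approx n w_i w_j. \]
Taking $i = j$ shows that $w_i = O(\beta/\sqrt n) = O(n^{0.2})$.
For every equation we also get $(\sum_{i \in I} w_i) w_j \approx w_l$.
The two sides are integers differing by $O(n^{-0.1} \log n)$, so they are equal for large $n$. $\Box$

\begin{lemma} \label{lem:compl}
If $\Sigma$ has a solution, then a $\Sigma$-configuration exists w.h.p. as $n$ runs through the special values.
\end{lemma}

\emph{Proof}
Fix a solution $x_0, \ldots, x_r$ with sum $x$.
Put $m_1 = m + \nu^2$ and $m_2 = m - \nu - \nu^2$, so that $m_1 m_2 = k - \nu^3 - \nu^4$.
We look for sets of sizes
\[ u_i = x_i m_1, \quad v_i = x_i m_2, \quad w_i = x_i, \quad u = v = 2xm, \quad w_* = 4x^2 + 1. \]
With these sizes the four auxiliary specifications have $Q^* \sim n$.
For equation (\ref{eq:sys}), with $a = \sum_{i \in I} u_i$, the specifications Le and Ge have
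\[ Q^* = x_l (\nu^3 + \nu^4 + 1) \qquad \textrm{and} \qquad Q^* = x_l (a - \nu^3 - \nu^4 - 1), \]
respectively. So all specifications in items 3 and 4 satisfy the hypothesis of Lemma~\ref{lem:second} with $\tau = 0$.

First apply that lemma with $R = \emptyset$, the empty specification and $\tau = v$.
This is allowed, as $Q^* = 0$ and $\log(\lambda^v/v!) = \Omega(\sqrt n \log n)$.
Call the $N$ quadruples counted there \emph{seeds}.
Condition on a fixed quadruple $(S_1, \ldots, S_4)$ being a seed, and on the set $V$ of the $v$ vertices of $L_2 \setminus S$ missed by $S_1$.
This concerns only pairs meeting $S_1 \cup S_2$ and pairs between $S_3 \cup S_4$ and $L_3$.
We show that the seed extends to a configuration w.h.p.

Expose the edges between $L_1 \setminus S$ and $S_3 \cup S_4$.
For $c = 3,4$ let $T_c$ be the set of vertices of $L_1 \setminus S$ with no neighbor in $S_c$.
As $|S_3| = |S_4| = k$, the sizes of $T_3$ and $T_3 \cup T_4$ are binomial with means $\lambda + o(1)$ and $2\lambda + o(1)$.
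W.h.p. they are within $o(m\nu)$ of their means.
Choose $U \subseteq T_3$ of size $u$, and choose the subsets in item 1, by any rule depending only on what has been exposed.
The seed is now an anchor, and no pair disjoint from $S$ has been exposed.
By Lemma~\ref{lem:second}, each of the finitely many blocks in items 3 and 4 exists w.h.p.

Let $Z_c$ consist of the vertices of $T_c \setminus U$ not adjacent to the single vertex of $W_0$.
By Chebyshev's inequality and (\ref{eq:special}), w.h.p.
\[ |Z| \ge \lambda - o(m\nu) \ge n + m. \]
The edges from $Z$ to $L_2 \setminus R$ played no part in the choice of $Z$.
So $Z$ fails to cover $L_2 \setminus R$ with probability at most $2^{n - |Z|} = o(1)$.

Thus the expected number of seeds that do not extend is $o({\rm E} N)$.
By Markov's inequality, w.h.p. there are fewer than $\frac12 {\rm E} N$ of them.
As $N \ge \frac12 {\rm E} N$ w.h.p., some seed extends. $\Box$

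\bigskip

We can now finish the proof of Theorem~\ref{th:main}, with $P_\Sigma$ from Lemma~\ref{lem:tr}.
If $\Sigma$ has no solution, then by Lemma~\ref{lem:sound} w.h.p. there is no configuration, which gives \emph{a)}.
If $\Sigma$ has a solution, then $p_n^{\rm par}(P_\Sigma) \to 0$ along the special values by Lemma~\ref{lem:compl}.
On the other hand, for $n = \lfloor 3\gamma 2^\nu \rfloor$ the two numbers $\gamma 2^i/n$ on either side of 1 tend to $2/3$ and $4/3$.
So $p_n^{\rm par}(P_\Sigma) \to 1$ along these values by Lemma~\ref{lem:sound}, which gives \emph{b)}. $\Box$

\end{document}
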